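# Tight Bounds for Defending Stochastic Bandits via One-Bit Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies stochastic bandits under a strong poisoning attacker when the learner can only *check* an observation, that is, ask whether it was altered without learning the true reward. Rangi et al. (2022) left this model open. We show that $O(\sum_i\log T/\Delta_i)$ checks give regret $O(\sum_i\log T/\Delta_i+C)$, where the $\Delta_i$ are the gaps and $C$ is the unknown number of attacks. The bound on checks holds however large $C$ is, and it improves on the $\sum_i\log T/\Delta_i^2$ verifications of earlier defenses. We then determine the exact asymptotic trade-off between regret and checks for rewards in $[0,1]$. For Bernoulli arms with best mean $\mu^*$, attaining the Lai–Robbins regret takes exactly $1/\mu^*$ checks per unit of regret. The lower bound holds in runs without any attack, even if checks reveal the true reward. It is attained against every attacker at an extra regret $A_TC$, where $A_T\to\infty$ arbitrarily slowly. When checks have a positive price, no constant can replace $A_T$ in general.

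## 1 Introduction

Bandit algorithms often receive their rewards over a link that a third party can tamper with. A *strong* attacker sees the chosen arm and its reward before deciding what the learner observes. With $O(\log T)$ attacks, it can force linear regret on any algorithm that has logarithmic regret in clean runs (Jun et al., 2018; Liu and Shroff, 2019; Rangi et al., 2022). A defense that keeps logarithmic regret therefore needs trusted information.

Rangi et al. (2022) let the learner receive the true reward in place of the observation. Their Secure-UCB algorithm restores logarithmic regret with $O(\sum_i\log T/\Delta_i^2)$ such verifications. They close by proposing *partial feedback verification*, in which a query only tells whether the observation was corrupted. An integrity test gives this kind of answer.

The difficulty is that a check which finds an attack does not reveal the reward. An attacker who spoils whichever rounds are likely to be checked can make the learner spend checks without progress. It is thus unclear whether their number can be bounded independently of the attack.

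Our contributions are as follows.

- In Section 3 we prove a joint lower bound on the pulls and checks of each arm (Theorem 1). It bounds regret plus $\kappa$ times checks from below, for every price $\kappa\ge0$ (Corollary 1). We also show that, for $\kappa>0$, this bound cannot in general be met at a constant cost per attack (Theorem 2).
- In Sections 4.1 and 4.2 we give matching algorithms. They rest on a sampling rule that checks *less* often after finding an attack (Lemma 2). One algorithm is order-optimal in finite time (Theorem 3), and the other attains the exact constants (Theorem 4).
- In Section 4.3 we allow at most $B$ checks. We obtain regret $\tilde O(\sqrt{KT}+KT/B)+O(C)$ with $C$ unknown, and show that the term $KT/B$ is necessary (Theorem 5).

## 2 Preliminaries and Problem Statement

### 2.1 Poisoning Attacks and One-Bit Checks

An *instance* consists of $K\ge2$ distributions $\nu_i$ on $[0,1]$ with means $\mu_i$. The best arm $i^*$ is unique and has mean $\mu^*<1$. Let $\Delta_i=\mu^*-\mu_i$ and $H=\sum_{i\ne i^*}1/\Delta_i$. The horizon $T\ge6$ is known. Round $t$ proceeds as follows.

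1. The learner picks $i_t$, and a fresh reward $r_t\sim\nu_{i_t}$ is drawn.
2. The attacker picks an observation $y_t\in[0,1]$. It knows the instance, the algorithm, $i_t$, $r_t$ and the whole past, including the learner's past coins.
3. The learner sees $y_t$ and decides, using fresh coins, whether to check. A check returns $a_t=\mathbf 1(y_t\ne r_t)$.

Let $N_i$ and $V_i$ be the expected numbers of pulls and checks of arm $i$. The regret, the number of checks and the number of attacks are
$$R=\sum_i\Delta_iN_i,\qquad V=\sum_iV_i,\qquad C=\mathbb E\sum_t a_t .$$
The learner does not know $C$.

We call a learner *resilient* if, on every instance, $R\le T^{o(1)}$ against every sequence of attackers with $C\le T^{o(1)}$. Any regret bound polynomial in $\log T$ and $C$ implies resilience.

**Question 1:** *How must a resilient learner trade regret against checks?*

**Question 2:** *Can this trade-off be attained with a bound on checks that no attacker can raise?*

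**Question 3:** *What regret is possible with at most $B$ checks?*

### 2.2 Information Quantities

For a distribution $\nu$ with mean $\mu$, let $\mathcal K(\nu,m)$ be the infimum of $\mathrm{KL}(\nu,\rho)$ over distributions $\rho$ on $[0,1]$ with mean at least $m$. Honda and Takemura (2010) show that, for $\mu<m<1$,
$$\mathcal K(\nu,m)=\max_{0\le\theta\le1}\mathbb E_\nu\log f_{m,\theta},\qquad f_{m,\theta}(x)=1-\theta+\theta\,\frac{1-x}{1-m}.\tag{1}$$
Define $\pi_{m,\theta}=1-(1-\theta)/f_{m,\theta}$, with $\pi_{m,1}\equiv1$. Also define
$$\ell(m,u)=\log\frac{1-m}{1-u},\qquad \ell(m)=\ell(m,\mu^*).$$
We write $\mathrm{kl}$ for the Bernoulli divergence.

**Lemma 1.** *Let $\mu<m<1$.*

*(a) The maximizer $\theta(\nu,m)$ in (1) is unique and positive, and $0<\mathcal K(\nu,m)\le\ell(\mu,m)$. Both $\mathcal K$ and $\theta$ are jointly continuous in $(\nu,m)$, under weak convergence of $\nu$.*

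*(b) If $0\le\theta'\le\theta(\nu,m)$, then $\theta'\le\mathbb E_\nu\pi_{m,\theta'}\le\theta(\nu,m)$.*

*(c) If $m<u<1$, then $\mathcal K(\nu,u)\ge\mathcal K(\nu,m)+\theta(\nu,m)\ell(m,u)$.*

Fix a price $\kappa\ge0$ per check and an arm $i\ne i^*$. On $[\mu_i,\mu^*]$, the function $\mathcal K(\nu_i,\cdot)$ increases continuously from $0$, while $\ell$ decreases to $0$. So there is a unique $m_i\in(\mu_i,\mu^*]$ with
$$\kappa\,\mathcal K(\nu_i,m_i)=\Delta_i\,\ell(m_i).\tag{2}$$
With $\theta_i=\theta(\nu_i,m_i)$, put
$$n_i(\kappa)=\frac1{\mathcal K(\nu_i,m_i)+\theta_i\ell(m_i)},\qquad v_i(\kappa)=\theta_in_i(\kappa),\qquad \Gamma_i(\kappa)=\frac{\Delta_i}{\mathcal K(\nu_i,m_i)}.$$
Let $\Gamma=\sum_{i\ne i^*}\Gamma_i$. Equation (2) gives
$$\Gamma_i\,\ell(m_i)=\kappa,\qquad \Delta_in_i+\kappa v_i=\Gamma_i.\tag{3}$$
At $\kappa=0$ we have $m_i=\mu^*$, so $\Gamma(0)\log T$ is the optimal regret of the classical problem (Lai and Robbins, 1985; Burnetas and Katehakis, 1996).

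## 3 Tight Characterization for the Cost of Partial Verification

### 3.1 Lower Bound on Pulls and Checks

An arm may look worse than $i^*$ partly by chance and partly because of tampering. Chance can explain the part of the gap below a level $m$, and an attacker the part above it. Pulls refute the first explanation and checks refute the second. The learner must rule out every such split.

**Theorem 1.** *Run a resilient learner with no attack. For every $i\ne i^*$ and $m\in[\mu_i,\mu^*]$,*
$$N_i\,\mathcal K(\nu_i,m)+V_i\log\frac{1-m}{1-\mu^*}\ \ge\ (1-o(1))\log T.$$
*This remains true if a check reveals $r_t$.*

**Corollary 1.** *For a resilient learner run with no attack:*

*(a) $\liminf V_i/\log T\ge1/\ell(\mu_i)\ge(1-\mu^*)/\Delta_i$ for each $i\neq i^*$.*

*(b) $\liminf (R+\kappa V)/\log T\ge\Gamma(\kappa)$ for every $\kappa\ge0$.*

*(c) If $R\le(\Gamma(0)+o(1))\log T$, then $\liminf V/\log T\ge\sum_{i\ne i^*}v_i(0)$.*

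For Bernoulli arms, (1) gives $\theta(\nu_i,m)=1-\mu_i/m$ and $\mathcal K(\nu_i,m)=\mathrm{kl}(\mu_i,m)$. Hence
$$\sum_{i\ne i^*}v_i(0)=\frac1{\mu^*}\sum_{i\ne i^*}\frac{\Delta_i}{\mathrm{kl}(\mu_i,\mu^*)},$$
which is the Lai–Robbins constant divided by $\mu^*$.

### 3.2 Lower Bound on the Cost per Attack

One might hope to match Corollary 1(b) up to an additive $O(C)$. An attacker can prevent this by spoiling a small fraction $q$ of the rounds. This lowers the information in a check by an amount of order $q\log(1/q)$, which is not $O(q)$.

**Theorem 2.** *Let $\kappa>0$, and fix an instance in which some suboptimal arm has no atoms. There is no resilient learner and constant $A$ such that, against every sequence of attackers,*
$$R+\kappa V\le(\Gamma(\kappa)+o(1))\log T+AC.$$

## 4 Check based Algorithms

### 4.1 Order-Optimal Defense with Unlimited Checks

The following routine collects $n$ observations of one arm, few of them attacked. When it finds an attack, it hides its next samples among more pulls. The attacker must then corrupt many pulls to hit one sample, and these attacks pay for the extra pulls.

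> **Backoff$(i,n,p,\Lambda,\eta)$**, where $p:[0,1]\to[p_{\min},p_{\max}]\subset(0,1]$, $\Lambda>1$ and $0<\eta\le1/2$.
>
> Set $x=1$. Repeat until $n$ rounds have been kept:
> 1. Pull $i$ and observe $y$. *Keep* the round with probability $1/x$. Otherwise *discard* it and skip steps 2 and 3.
> 2. Draw $\xi$ uniformly from $[0,1]$, and check if $\xi<p(y)$.
> 3. Set $x\leftarrow\max\{1,(1-\eta)x\}$. If a check found an attack, then also set $x\leftarrow\Lambda x$.

In the analysis, an interrupted call is completed with fictitious rounds in which there is no attack.

**Lemma 2 (Backoff).** *Condition on the history before a call, and let $C_0$ be the expected number of attacks during it. Against any attacker:*

*(a) The pairs $(r,\xi)$ of the kept rounds are i.i.d. with law $\nu_i\otimes\mathrm{Unif}[0,1]$.*

*(b) The expected number of discarded rounds is at most $\Lambda p_{\max}C_0/\eta$.*

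*(c) For $0<\delta<1$, with probability at least $1-2\delta$, the number $D$ of attacked kept rounds satisfies*
$$D\le\frac2{p_{\min}}\left(\log\frac1\delta+\frac{\log(2\Lambda T/\delta)+2\eta n}{\log\Lambda}\right).$$

To estimate a mean within $\varepsilon$, it now suffices to check an $\varepsilon$ fraction of the kept rounds.

> **Backoff-Elim.** Start with all arms active. In phase $s=1,2,\dots$, let $\varepsilon=2^{-s}$.
> 1. Call Backoff on each active arm with $n=\lceil64\log T/\varepsilon^2\rceil$, $p\equiv\varepsilon$, $\Lambda=e$ and $\eta=\varepsilon^2/16$.
> 2. Remove the arms whose average kept observation in this phase is more than $2\varepsilon$ below the largest.
>
> When one arm remains, play it without checks.

**Theorem 3.** *There is a universal constant $c$ such that, on every instance and against every attacker, Backoff-Elim satisfies*
$$R\le cH\log T+350\,C,\qquad V\le cH\log T.$$

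By Corollary 1(a), this number of checks is optimal up to a constant factor when $\mu^*$ is bounded away from $1$.

### 4.2 Matching the Constants

Our second algorithm estimates the instance roughly, certifies that the other arms are worse than the apparent best one, and then plays that arm while monitoring it.

Given a sequence $A_T\to\infty$, let $k$ be the largest integer with $4k^22^{k^5}\le\min\{A_T,\sqrt{\log T}\}$. Put
$$\varepsilon=1/k,\qquad \Lambda=2^{k^5},\qquad \eta=1/2,\qquad J=\lceil2\log T/\log\Lambda\rceil.$$
To *abort* means to run Backoff-Elim afresh for the remaining rounds. If no $k\ge2$ qualifies, abort at once.

> **Backoff-Bet$(\kappa)$.**
>
> **Stage 1.** Call Backoff on each arm with $n=\lceil\varepsilon\log T\rceil$ and $p\equiv1$. Let $\hat\nu_i$ be the empirical law of the kept observations and $\hat\mu_i$ its mean. Let $j$ maximize $\hat\mu_j$, and put $u=\hat\mu_j-2\varepsilon$.
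>
> **Stage 2.** For each $i\ne j$:
> 1. Abort if $\hat\mu_i\ge u$. Otherwise let $\hat m\in(\hat\mu_i,u]$ solve $\kappa\mathcal K(\hat\nu_i,\hat m)=(u-\hat\mu_i)\ell(\hat m,u)$.
> 2. Put $\hat\theta=\theta(\hat\nu_i,\hat m)$, $\hat\ell=\ell(\hat m,u)$, $\hat I=\mathcal K(\hat\nu_i,\hat m)+\hat\theta\hat\ell$ and $n=\lceil(1+\sqrt\varepsilon)\log T/\hat I\rceil$. Abort if $n>k\log T$.
> 3. Put $\theta'=(1-\varepsilon)\hat\theta$, $f=f_{\hat m,\theta'}$ and $\pi=\pi_{\hat m,\theta'}$. Call Backoff on $i$ with this $n$ and $p=\max\{\pi,\varepsilon\}$.
> 4. Give each kept round the score $\sigma=f(y)$ if $\xi\ge\pi(y)$, and $\sigma=(1-a)f(y)e^{\hat\ell}$ otherwise, where $a$ is the answer to its check. Abort unless $W=\prod(\varepsilon+(1-\varepsilon)\sigma)\ge T$.
>
> **Stage 3.** Play $j$ in blocks, starting at level $h=1$. A block at level $h$ has $\Lambda^h$ rounds, each checked with probability $k^2/\Lambda^h$. A completed block *passes* if a check finds an attack or its average observation is at least $u+\varepsilon$. Otherwise it *fails*. Raise $h$ by one after a pass and lower it by one after a failure. Abort when $h=0$ or $J$ blocks are complete.

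**Theorem 4.** *Fix an instance, $\kappa\ge0$ and $A_T\to\infty$. Against every attacker, Backoff-Bet satisfies*
$$R\le\Big(\sum_{i\ne i^*}\Delta_in_i(\kappa)+o(1)\Big)\log T+A_TC,\qquad V\le\Big(\sum_{i\ne i^*}v_i(\kappa)+o(1)\Big)\log T,$$
*where the $o(1)$ terms do not depend on the attacker.*

For $A_T\le\log T$ this learner is resilient. By (3), it meets parts (b) and (c) of Corollary 1 with equality. The constant $1/\ell(\mu_i)$ in part (a) is also sharp, since $v_i(\kappa)\le1/\ell(m_i)$ and $m_i\to\mu_i$ as $\kappa\to\infty$. The $o(1)$ terms decay very slowly, so Backoff-Bet serves to identify the constants rather than as a practical method.

### 4.3 Defense with Limited Checks

Given a budget $B\ge1$, we stop Backoff-Elim at its $B$-th check and play any active arm from then on.

**Theorem 5.** *(a) This algorithm makes at most $B$ checks, and against every attacker,*
$$R=O\Big(\sqrt{KT\log T}+\frac{KT\log T}{B}+C\Big).$$
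*(b) Suppose a learner makes at most $B$ checks and has $R\le R_0+AC$ on all instances and against all attackers, where $R_0>0$ and $A\ge1$. Then $R_0\ge c'\min\{T,KT/B\}/A$ for a universal constant $c'>0$.*

Thus, for $T\gg K$, about $\sqrt{KT}$ checks are necessary and sufficient for regret $\tilde O(\sqrt{KT}+C)$.

## 5 Comparison of Verification Models

**No verification.** Wang et al. (2024) measure $C$ by the total size of the alterations. They obtain regret $O(H\log T+KC)$ for known $C$ and $\tilde O(\sqrt{KT}+KC^2)$ for unknown $C$. In the latter case, no bound polynomial in $\log T$ and $C$ is possible. Such bounds do hold against *weak* attackers, who move before seeing the arm (Lykouris et al., 2018; Gupta et al., 2019). Jin and Zhou (2026) attain the Lai–Robbins constant plus $O(C)$ against a weak attacker on Gaussian arms. Theorems 3 and 4 give guarantees of this kind against a strong attacker.

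**Verification in place of the observation.** Secure-UCB uses $O(\sum_i\log T/\Delta_i^2)$ verifications, and the cooperative algorithm of Shi (2026) also has quadratic dependence on the gap. This is unavoidable in their model, because the true reward is never compared with the observation. A resilient learner there needs $(1-o(1))\log T/\mathcal K(\nu_i,\mu^*)$ verifications of arm $i$ (Appendix B). For Bernoulli means $0.5$ and $0.49$, this is about $5000\log T$. On the same instance, about $100\log T$ one-bit checks suffice for the optimal clean regret. Mitra and Gopalan (2019) and Wu (2026) study other bandit models with a budget of queries that return the true outcome.

**What one bit cannot do.** Unlike Secure-UCB, our algorithms pay for $C$, and they must. Let two arms pay $0$ and $3/4$, in unknown order, and let the attacker show $1/2$ for the first $C$ rounds. Checks are then uninformative, so one of the two orders gives regret at least $3C/8$. It is also essential to count attacks rather than their size. Altering every reward by $1/T$ has total size $1$ and makes every check return $1$.

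**Origin of the techniques.** The change of measure follows Garivier et al. (2019), and elimination follows Even-Dar et al. (2006). Diluting corruption by subsampling comes from Lykouris et al. (2018). The variable $x$ in Backoff is a leaky version of the approximate counter of Morris (1978), and similar multiplicative rate updates are used against jamming (Awerbuch et al., 2008). Estimating first and certifying afterwards is the approach of Karnin (2016). Stage 2 combines a betting test (Waudby-Smith and Ramdas, 2024) with a fixed gain per clean audit, as in the Kaplan–Markov bound (Stark, 2009).

## 6 Conclusions

We determined how many one-bit checks protect a stochastic bandit from a strong attacker. Their number scales with the inverse gaps rather than their squares, and no attack can raise its leading constant. In runs without attack, one bit gives the same trade-off as seeing the true reward alongside the observation. It remains open to attain the exact constants without knowing $T$, and to find the best trade-off when the cost per attack is a prescribed constant.

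---

Throughout the appendices, $L=\log T$.

## A Proof of Lemma 1

**(a)** The function $G(\theta)=\mathbb E_\nu\log f_{m,\theta}$ is strictly concave, with $G(0)=0$ and $G'(0)=(m-\mu)/(1-m)>0$. So its maximizer is unique and positive, and $\mathcal K>0$. Jensen's inequality gives $G\le\ell(\mu,m)$.

For $s>0$, the function $G_s=\mathbb E_\nu\log(s+f_{m,\theta})$ is continuous in $(\nu,m,\theta)$, and it decreases to $G$ as $s\downarrow0$. Hence $G$ is jointly upper semicontinuous. Since $s+f_{m,\theta}=(1+s)f_{m,\theta/(1+s)}$,
$$\mathcal K\le\max_\theta G_s\le\mathcal K+\log(1+s).$$
Thus $\mathcal K$ is a uniform limit of continuous functions. Along a convergent sequence of pairs $(\nu,m)$, upper semicontinuity makes every limit point of the maximizers a maximizer. Uniqueness then gives continuity of $\theta$.

**(b)** For $\theta'<1$ we have $\theta'G'(\theta')=1-\mathbb E_\nu[1/f_{m,\theta'}]$. Therefore
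$$\mathbb E_\nu\pi_{m,\theta'}=\theta'+\theta'(1-\theta')G'(\theta').$$
This is at least $\theta'$ to the left of the maximizer, and it equals $\theta'$ at an interior maximizer. Equality also holds at $\theta'=1$. The upper bound follows because $\pi_{m,\theta'}$ is nondecreasing in $\theta'$.

**(c)** Take $\theta=\theta(\nu,m)$ and $\pi=\pi_{m,\theta}$. By convexity of the exponential,
$$f_{u,\theta}=f_{m,\theta}\,(1-\pi+\pi e^{\ell(m,u)})\ge f_{m,\theta}\,e^{\pi\ell(m,u)}.$$
Take logarithms and expectations, and apply (1) and (b). ∎

## B Proof of Theorem 1 and Corollary 1

We prove a more general statement, which Theorem 2 also uses. Let $S(j,q)$ be the attacker that replaces each reward of arm $j\ne i^*$, independently with probability $q$, by a fresh draw from $\nu_j$. If $q>0$, we assume that $\nu_j$ has no atoms. Observations of each arm $i$ then have law $\nu_i$. Answers to checks are Bernoulli with parameter $q_i=q\mathbf 1(i=j)$, independently of the observations.

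**Lemma 3.** *Suppose a resilient learner has $R\le T^{o(1)}$ against $S(j,q)$. Let $i\ne i^*$, $m\in[\mu_i,\mu^*]$ and $w=1-e^{-\ell(m)}$. If $q_i=0$ or $q_i<w$, then against $S(j,q)$,*
$$N_i\mathcal K(\nu_i,m)+V_i\,\mathrm{kl}(q_i,w)\ge(1-o(1))L.$$

*Proof.* **Step 1: The alternative instance.** Fix $\gamma>0$. We choose $\rho$ and $w'\in[w,1)$ such that
$$\mathrm{KL}(\nu_i,\rho)\le(1+\gamma)\mathcal K(\nu_i,m),\qquad \mathrm{kl}(q_i,w')\le(1+\gamma)\mathrm{kl}(q_i,w),$$
and such that $\nu'=(1-w')\rho+w'\delta_1$ has mean $\mu'>\mu^*$.

- If $m<\mu^*$, take a near-minimizer $\rho$ with mean at least $m$, using $\rho=\nu_i$ when $m=\mu_i$. Take $w'$ slightly above $w$. Then $\mu'>\mu^*$, because $(1-w)(1-m)=1-\mu^*$.
- If $m=\mu^*$, take $w'=0$ and mix a near-minimizer with a small mass at $1$.

In both cases $\mu'<1$, since $\nu_i\ll\rho$. Replace $\nu_i$ by $\nu'$, which makes $i$ the best arm.

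**Step 2: The alternative attacker.** A reward from $\nu'$ is generated by a coin of bias $w'$: it is $1$ on heads and a draw from $\rho$ on tails. The attacker samples this coin from its conditional law given the reward. On heads it shows a fresh draw from $\rho$, and on tails it does nothing. The observation then has law $\rho$ and is independent of the coin.

On the other arms the attacker acts as $S(j,q)$. It stops for good after
$$M=\Big\lceil\Big(1+\sum_{i'\ne i^*}N_{i'}\Big)L\Big\rceil\le T^{o(1)}$$
pulls of arms other than $i^*$. Here the $N_{i'}$ refer to the original run.

**Step 3: Change of measure.** Let $\mathbb P$ and $\mathbb P'$ be the laws of the learner's view in the two runs, stopped after the $M$-th such pull or at time $T$. Let $E$ be the event that fewer than $M$ such pulls occur. Markov's inequality gives $\mathbb P(E)\ge1-1/L$.

The alternative run has at most $M$ attacks and regret at least $\mathbb P'(E)(T-M)(\mu'-\mu^*)$. Resilience therefore gives $\mathbb P'(E)\le T^{-1+o(1)}$.

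In the chain rule for $\mathrm{KL}(\mathbb P,\mathbb P')$, only arm $i$ contributes. Each observation contributes $\mathrm{KL}(\nu_i,\rho)$. Each check contributes at most $\mathrm{kl}(q_i,w')$, for the following reasons.

- If $q_i=0$, the answer is $0$ under $\mathbb P$. Given the observation, it is $0$ with probability at least $1-w'$ under $\mathbb P'$.
- If $q_i>0$, the observation differs from $1$ almost surely under $\mathbb P$. Given such an observation, the two answers are Bernoulli with parameters $q_i$ and $w'$.

By data processing,
$$(1+\gamma)\big(N_i\mathcal K(\nu_i,m)+V_i\mathrm{kl}(q_i,w)\big)\ge\mathbb P(E)\log\frac1{\mathbb P'(E)}-\log2\ge(1-o(1))L.$$
Since $\gamma$ is arbitrary, the lemma follows. ∎

**Theorem 1** is the case $q=0$, because $\mathrm{kl}(0,w)=\ell(m)$. If checks reveal $r_t$, the same proof applies with the answer $0$ replaced by the answer $r_t=y_t$. ∎

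**Corollary 1.** For (a), take $m=\mu_i$ and use $\ell(\mu_i)\le\Delta_i/(1-\mu^*)$. For (b), take $m=m_i$, multiply by $\Gamma_i$, use (3), and sum over $i$.

For (c), the case $m=\mu^*$ and the hypothesis force $N_i/L\to1/\mathcal K(\nu_i,\mu^*)$ for each $i\neq i^*$. For $\mu_i<m<\mu^*$, Theorem 1 and Lemma 1(c) then give
$$\liminf\frac{V_i}L\ge\frac{\mathcal K(\nu_i,\mu^*)-\mathcal K(\nu_i,m)}{\mathcal K(\nu_i,\mu^*)\,\ell(m)}\ge\frac{\theta(\nu_i,m)}{\mathcal K(\nu_i,\mu^*)}.$$
Let $m\uparrow\mu^*$. ∎

**Verification in place of the observation.** For the claim in Section 5, use the alternative instance with $m=\mu^*$. Let the attacker replace every reward of arm $i$ by a fresh draw from $\nu_i$, until the same stopping time. Only verified rounds now contribute to the divergence, so Step 3 gives $V_i\mathcal K(\nu_i,\mu^*)\ge(1-o(1))L$.

## C Proof of Theorem 2

Suppose the bound holds with some $A>0$, and let $j$ be a suboptimal arm without atoms. Put $w=1-e^{-\ell(m_j)}$, which is positive because $\kappa>0$. Run the learner against $S(j,q)$ with $0<q<\min\{w,\Delta_j/(2A)\}$.

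Then $AC=AqN_j\le R/2$. So $R$ and $V$ are $O(L)$, and Lemma 3 applies. Pass to a subsequence on which $N_j/L\to n$ and $V_j/L\to v$.

For $i\notin\{j,i^*\}$, Lemma 3 and (3) give $\Delta_iN_i+\kappa V_i\ge(\Gamma_i-o(1))L$. The assumed bound therefore implies
$$(\Delta_j-Aq)n+\kappa v\le\Gamma_j.$$
In particular $n\le2\Gamma_j/\Delta_j$. For arm $j$, Lemma 3 at $m=m_j$ gives
$$\Delta_jn+\kappa(1-\beta)v\ge\Gamma_j,\qquad \beta=1-\frac{\mathrm{kl}(q,w)}{\mathrm{kl}(0,w)}>0.$$
Subtracting yields $\kappa\beta v\le Aqn$.

Next apply Lemma 3 at $m=\mu_j$, with $w_0=1-e^{-\ell(\mu_j)}>w$. Since $\mathrm{kl}(q,w_0)\le\mathrm{kl}(0,w_0)$, it gives $v\ge1/\ell(\mu_j)$. Hence
$$\frac\beta q\le\frac{2A\Gamma_j\,\ell(\mu_j)}{\kappa\Delta_j}$$
for all small $q$. But $\partial_q\mathrm{kl}(q,w)\to-\infty$ as $q\downarrow0$, so $\beta/q\to\infty$. This is a contradiction. ∎

## D Proof of Lemma 2

We always have $x\le\Lambda^n$, so the duration of the call has finite mean.

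**(a)** The probability $1/x$ of keeping a round is fixed before its reward is drawn, and the coins are fresh. Given the past and the event that the round is kept, $(r,\xi)$ therefore has the stated law.

**(b)** In any round, the first update lowers $x$ in conditional expectation by
$$\tfrac1x\min\{\eta x,\,x-1\}\ge\eta\big(1-\tfrac1x\big),$$
which is $\eta$ times the probability of discarding. Given $a_t$, the second update raises $x$ in expectation by at most $a_t(p_{\max}/x)\Lambda x$. Summing over the call,
$$1\le\mathbb E\,x_{\rm end}\le1-\eta\,\mathbb E[\text{discarded rounds}]+\Lambda p_{\max}C_0.$$
This proves (b). Since $C_0\le T$, it also shows that $\mathbb E\,x_{\rm end}\le2\Lambda T$.

**(c)** Let $F$ count the checks that find an attack. Then $x_{\rm end}\ge\Lambda^F(1-\eta)^n\ge\Lambda^Fe^{-2\eta n}$. By Markov's inequality, with probability at least $1-\delta$,
$$F\log\Lambda\le\log(2\Lambda T/\delta)+2\eta n.$$
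The running value of $\exp(p_{\min}D/2-F)$ changes only in attacked kept rounds. There its expected multiplier is at most $e^{p_{\min}/2}(1-p_{\min}(1-1/e))\le1$, so it is a supermartingale. Hence $p_{\min}D/2\le F+\log(1/\delta)$ with probability at least $1-\delta$. Combining the two bounds proves (c). ∎

## E Proof of Theorem 3

Call a Backoff call *bad* if its estimate errs by more than $\varepsilon$ or it makes more than $2\varepsilon n$ checks. By Lemma 2(c) with $\delta=T^{-3}$, except with probability $2T^{-3}$,
$$D\le\frac2\varepsilon\Big(8L+\frac{\varepsilon^2n}8\Big)\le\frac{\varepsilon n}2.$$
By Lemma 2(a) and Hoeffding's inequality, the average true reward of the kept rounds is within $\varepsilon/2$ of $\mu_i$, except with probability $2T^{-32}$. The number of checks is binomial with mean $\varepsilon n$, and it exceeds $2\varepsilon n$ with probability at most $e^{-\varepsilon n/3}$.

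So a call is bad with conditional probability at most $3T^{-3}$. At most $T$ calls start. Hence the rounds after the first bad call contribute at most $3/T$ to each of $R$ and $V$.

Consider a call that starts before any bad call has occurred, which is an event determined at its start. Then $i^*$ is active. Every active arm has $\Delta_i\le8\varepsilon$: this is trivial in phase 1, and later it holds because the arm survived a phase of accuracy $2\varepsilon$. By Lemma 2(b), the discarded rounds of the call have expected regret at most
$$8\varepsilon\cdot\frac{e\,\varepsilon\,C_0}{\varepsilon^2/16}\le350\,C_0.$$
Summed over calls, this is at most $350\,C$.

Such a call keeps at most $65L/\varepsilon^2$ rounds and makes at most $65L/\varepsilon$ checks in expectation. Summing over the dyadic values $\varepsilon\ge\Delta_i/8$, arm $i\neq i^*$ has $O(L/\Delta_i^2)$ kept rounds and $O(L/\Delta_i)$ checks. Arm $i^*$ is called only in phases with another active arm, so it has $O(HL)$ checks. Finally, if no call is bad, the last remaining arm is $i^*$. ∎

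## F Proof of Theorem 4

All estimates are uniform over attackers, and constants may depend on the instance and on $\kappa$. Note that $k\to\infty$ and $L\ge\Lambda^2$.

Every call in Stages 1 and 2 has $p_{\min}\ge\varepsilon$ and $n\le kL$. So Lemma 2(c) with $\delta=\varepsilon^2$ gives
$$D=O(\varepsilon^3L)\quad\text{with probability at least }1-2\varepsilon^2.\tag{4}$$

**Step 1: The estimates.** Apply the Dvoretzky–Kiefer–Wolfowitz inequality to the true rewards of the kept rounds in Stage 1. Their empirical distribution function is uniformly within $\varepsilon^2$ of that of $\nu_i$, except with probability $2e^{-2\varepsilon^5L}$.

Together with (4), this gives an event $\mathcal G$ of probability $1-O(\varepsilon^2)$ on which, for all $i$, the distribution functions of $\hat\nu_i$ and $\nu_i$ differ by $O(\varepsilon^2)$. On $\mathcal G$, the two expectations of any $\lambda$-Lipschitz function differ by $O(\lambda\varepsilon^2)$.

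On $\mathcal G$ we have $j=i^*$ for large $T$, and $u\to\mu^*$. The difference between the two sides of the equation for $\hat m$ is strictly increasing in $m$. By Lemma 1(a), it converges pointwise on $(\mu_i,1)$ to the corresponding difference in (2). Hence, uniformly on $\mathcal G$,
$$\hat m\to m_i,\qquad\hat\theta\to\theta_i,\qquad n/L\to n_i(\kappa).$$
In particular, items 1 and 2 of Stage 2 do not abort on $\mathcal G$ for large $T$.

**Step 2: On $\mathcal G$, the tests succeed with probability $1-o(1)$.** Condition on an outcome of Stage 1 in $\mathcal G$, and put
$$g(r,\xi)=\log\big((1-\varepsilon)f(r)\big)+\hat\ell\,\mathbf 1(\xi<\pi(r)).$$
Since $f=\varepsilon+(1-\varepsilon)f_{\hat m,\hat\theta}$, equation (1) and Lemma 1(b) give
$$\mathbb E\,g\ge\hat I-O(\varepsilon),\qquad \mathbb E\,\pi\le\hat\theta+O(\varepsilon)\tag{5}$$
when $r\sim\hat\nu_i$. As $f\ge1-\theta'\ge\varepsilon$, both $\log f$ and $\pi$ are $O(1/\varepsilon)$-Lipschitz. So (5) also holds when $r\sim\nu_i$. Moreover $|g|=O(\log k)$.

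An unattacked kept round adds at least $g(r,\xi)$ to $\log W$, and an attacked one adds at least $\log\varepsilon$. Thus
$$\log W\ge\sum_{\rm kept}g(r,\xi)-O(D\log k).$$
By Lemma 2(a) and Chebyshev's inequality, the sum is within $\varepsilon L$ of its mean with probability $1-o(1)$. With (4) and (5), this gives $\log W\ge(1+\sqrt\varepsilon-O(\varepsilon))L\ge L$ with probability $1-o(1)$.

**Step 3: The cost of Stages 1 and 2.** On $\mathcal G$, the test of arm $i$ keeps $(n_i+o(1))L$ rounds. By (4) and (5), its expected number of checks is at most
$$n(\mathbb E_{\nu_i}\pi+\varepsilon)+\mathbb E D\le(v_i+o(1))L.$$
Stage 1 keeps $o(L)$ rounds. Outside $\mathcal G$, Stage 2 keeps at most $KkL$ rounds, which contributes $O(\varepsilon L)$ in expectation. Discarded rounds are never checked. By Lemma 2(b), they cost at most $2\Lambda$ regret per attack in expectation.

**Step 4: On $\mathcal G$, Stage 3 aborts with probability $o(1)$.** For large $T$ we have $u+\varepsilon\le\mu^*-\varepsilon/2$. A block of length $z$ can then fail only if its true average is below $\mu^*-\varepsilon/4$, or it contains at least $\varepsilon z/4$ attacks and none is checked. Its conditional probability of failure is therefore at most
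$$\gamma=e^{-\varepsilon^2\Lambda/8}+e^{-k/4}=o(1).$$
The probability that, for some $b\geq1$, at least $b/4$ of the first $b$ blocks fail is at most $\sum_{b\ge1}2^b\gamma^{b/4}=o(1)$.

Outside this event, the level after $b$ completed blocks is at least $1+b/2$. It never reaches $0$, and the $J$-th block would be longer than $T$. So Stage 3 does not abort.

**Step 5: The cost of Stage 3.** On or off $\mathcal G$, this stage makes at most $Jk^2=o(L)$ checks in expectation. It incurs regret only if $j\ne i^*$. Condition on such an outcome of Stage 1.

*Case 1: $\mu^*\ge u$.* To reach Stage 3, the test of $i^*$ must end with $W\ge T$. Given $r$ and $y$, the expected score of an unattacked kept round is
$$(1-\pi(r))f(r)+\pi(r)f(r)e^{\hat\ell}=1-\theta'+\theta'\,\frac{1-r}{1-u}.$$
For an attacked kept round it is $(1-\pi(y))f(y)=1-\theta'$, which is no larger. Given the past and that the round is kept, $r$ has mean $\mu^*\ge u$. So $W$ is a supermartingale, and $\mathbb P(W\ge T)\le1/T$. This case contributes regret at most $1$.

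*Case 2: $\mu^*<u$.* Then $\mu_j<u$, and we bound the duration of the stage. Consider a block of length $z\geq\Lambda$ with conditional expected number of attacks $C_0$. It passes only if its true average is at least $u+\varepsilon/2$, or it contains at least $\varepsilon z/2$ attacks, or a check finds an attack. Hoeffding's and Markov's inequalities give
$$z\,\mathbb P(\text{pass})\le ze^{-\varepsilon^2z/2}+(2k+k^2)C_0\le\frac1{\Lambda+1}+2k^2C_0.$$
Match each failed or unfinished block at level $h\ge2$ to the latest earlier pass at level $h-1$. This matching is injective, and at most one block at level $1$ does not pass. So the duration is at most $\Lambda$ plus $\Lambda+1$ times the total length of the passing blocks.

The expected duration is thus at most $\Lambda+J+4k^2\Lambda C_3$, where $C_3$ is the expected number of attacks in Stage 3. Here $\Lambda+J=o(L)$.

**Step 6: Conclusion.** By Steps 1, 2 and 4, the algorithm aborts with probability $o(1)$. Apply Theorem 3 conditionally on the history at the abort. The remaining rounds add $o(L)$ to $R$ and $V$, plus $350$ regret per attack.

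Every attack belongs to one stage or to the run after an abort. Each is charged at most $\max\{2\Lambda,4k^2\Lambda,350\}\le A_T$. Adding the bounds of Steps 3 and 5 proves the theorem. ∎

## G Proof of Theorem 5

**(a)** We follow Appendix E. Kept rounds of arms with $\Delta_i\le\sqrt{KL/T}$ cost at most $\sqrt{KTL}$ in total. Each other arm costs $O(L/\Delta_i)$, and these sum to $O(\sqrt{KTL})$. Discarded rounds cost at most $350\,C$.

Suppose the budget runs out in the phase with accuracy $\varepsilon$, and no call is bad. Summing the checks over all phases so far gives $B\le260KL/\varepsilon$. Every active arm then has gap at most $8\varepsilon\le2080KL/B$, so the remaining rounds cost $O(KTL/B)$.

**(b)** Let $\Delta=\min\{1/4,(K-1)/(16B)\}$. In the base run, arm $1$ always pays $\Delta$, the other arms pay $0$, and there is no attack. Since $\sum_{i\ne1}(\Delta N_i/R_0+V_i/B)\le2$, some $i\ne1$ satisfies
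$$N_i\le\frac M4,\qquad V_i\le\frac{2B}{K-1},\qquad\text{where }M=\frac{8R_0}{\Delta(K-1)}.$$
If $M>T/2$, then $R_0\ge\Delta T/16$ and we are done.

Otherwise, make arm $i$ Bernoulli with mean $2\Delta$, and let the attacker show $0$ on its first $\lfloor M\rfloor$ pulls. Then $C\le2\Delta M\le16R_0$.

Couple the two runs through the learner's coins. They coincide unless the base run pulls $i$ more than $M$ times, or checks a pull of $i$ whose reward in the second run is $1$. The first event has probability at most $1/4$. The second has probability at most $2\Delta V_i\le1/4$, because those rewards are independent of the base run.

When the runs coincide, the second run has regret at least $\Delta T/2$. Hence $R_0(1+16A)\ge\Delta T/4$, which proves the claim. ∎
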